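# A Diameter Threshold for Lifted Blind Deconvolution on Erdős–Rényi Graphs of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex lifting recovers a sparse input and a graph filter of length $L$ from one output, but its known guarantees concern a surrogate model in which the graph Fourier basis is resampled. We ask how long the filter may be on an actual graph. We study the two usual lifted programs, in an orthonormalized Vandermonde basis, on Erdős–Rényi graphs with $N$ nodes and average degree $(L\ln N)^C\le d\le N/2$. The shift is the adjacency matrix, the normalized Laplacian or, for fixed $L$, the Laplacian. Up to powers of $L\ln N$, the answer is as follows. If $d^{L-2}<N$, inputs with random signs on a fixed support are stably recovered up to sparsity $N\min\{1,N/d^{L-1}\}$, and this level cannot be raised. If $d^{L-2}>N$, two opposite sources already defeat each program for at least half of all Gaussian filters. For $d=N^\alpha$ with $1/\alpha$ not an integer, this collapse occurs exactly when the degree of the filter exceeds the diameter of the graph. Its cause is the Perron eigenvalue. Leaving that eigenvalue out of the orthonormalization restores recovery up to sparsity $N/(L\ln N)^C$ in the whole range.**

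Keywords: graph deconvolution, lifting, random graphs, Perron eigenvalue, phase transition

## I. Introduction

Many signals on networks begin at a few nodes and then spread along the edges. Graph signal processing models the result as $\mathbf y=\mathbf H\mathbf x$. The input $\mathbf x\in\mathbb R^N$ has $S$ nonzero entries, and the *graph filter* $\mathbf H$ is a polynomial of degree less than $L$ in a known *shift operator*. *Blind deconvolution* asks for both factors, given one noisy copy of $\mathbf y$. The *lifting* method [1], [2] takes the outer product of the input and the filter coefficients as its unknown and minimizes a norm of this matrix.

Segarra, Mateos, Marques and Ribeiro [3] brought lifting to graphs and gave an exact recovery guarantee. Du [4] treated noisy observations. In both theorems the rows of the graph Fourier matrix are redrawn independently with replacement. This breaks the pairing of eigenvalues with eigenvectors, so the data are no longer the output of a filter on the graph. The experiments in [4], by contrast, chart success as a function of $S$ and $L$ on Erdős–Rényi graphs, for two programs and three shifts. Ye and Mateos [5] have guarantees on a fixed graph, but for a different program that uses several outputs and an invertible filter. We know of no earlier recovery threshold for the lifted programs on an actual graph.

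This paper determines the chart of [4] for large $N$. Take average degree $N^\alpha$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. The diameter is then $D=\lceil1/\alpha\rceil$ with high probability. Fix $L$, use the orthonormalized Vandermonde basis of [4], and let the input have random entries $\pm1$ on a fixed support. For both programs and all three shifts we obtain the following.

| Filter degree $L-1$ | Sparsity up to which every filter is recovered |
|---|---|
| less than $D$ | $N^{1-o(1)}$ |
| equal to $D$ | $N^{2-\alpha D+o(1)}$ |
| more than $D$ | two opposite sources already fail |

The failure has a simple mechanism. A pair of opposite sources is the Laplacian of its electric potential, so a Laplacian factor can be moved from the input into the filter. On an expander this increases the $l_1$ norm of the input by at most a logarithmic factor, once the Laplacian is scaled to norm one. It also removes the response of the filter at the Perron frequency, which can carry almost all of the norm of a long filter. The program then prefers the wrong factorization. We prove a version of this obstruction for every connected graph, and we show that a change of basis removes it on random graphs.

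Several ideas are borrowed. The treatment of random supports and signs follows Tropp [6] and Candès and Plan [7]; see [8] for block dictionaries. Removing one vertex is the standard route to local spectral laws [9]. Moving a polynomial factor between filter and input is the classical ambiguity of blind deconvolution [10]. Polynomials peaked at the Perron eigenvalue have long been used to study distances in graphs [11], [12].

Section II formulates the problem, Section III states the results, Section IV proves them, and Section V concludes.

## II. Problem Formulation

### A. Notation

We write $\ell=\ln N$. The vectors $\mathbf e_i$ are the coordinate vectors, and $|\mathbf x|$ and $\operatorname{sign}(\mathbf x)$ are taken entrywise. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, $\|\cdot\|_1$ is the sum of the absolute entries, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean row norms. The pseudoinverse is $(\cdot)^+$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

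### B. The Graph Model

Let $\mathcal G$ be a connected simple undirected graph with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$. The shift $\mathbf S$ is one of $\mathbf A$, $\mathbf L=\mathbf D-\mathbf A$ and $\mathbf L^{sym}=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$.

Put $\mathbf K=\lambda_{\max}(\mathbf A)\mathbf I-\mathbf A$ in the first case and $\mathbf K=\mathbf S$ in the others. Then $\mathbf K$ has nonpositive off-diagonal entries and eigenvalues $0=\nu_1<\nu_2\le\dots\le\nu_N$. Its kernel is spanned by a positive unit vector $\mathbf v$, the *Perron vector*. We set
$$\boldsymbol\Pi=\mathbf I-\mathbf v\mathbf v^\top,\qquad \gamma=\frac{\nu_N}{\nu_2},\qquad \chi=\frac{\max_iv_i}{\min_iv_i},\qquad \delta_k=\min_{\substack{\deg q\le k\\ q(0)=1}}\ \max_{i\ge2}|q(\nu_i)|.$$

For $L\ge2$, let $\mathcal F$ be the space of polynomials of degree less than $L$ in $\mathbf S$, or equivalently in $\mathbf K$. We suppose that $\dim\mathcal F=L$; for random graphs this will be proved. We observe
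$$\mathbf y=\mathbf H\mathbf x+\mathbf w,\qquad \mathbf H\in\mathcal F,\quad\|\mathbf w\|_2\le\eta.$$

### C. The Lifted Programs

Choose a basis $\mathbf Q_1,\dots,\mathbf Q_L$ of $\mathcal F$, and let $[\mathbf F]\in\mathbb R^L$ be the coordinate vector of $\mathbf F\in\mathcal F$. For $\mathbf Z\in\mathbb R^{N\times L}$ define $\mathcal M(\mathbf Z)=\sum_l\mathbf Q_l\mathbf Z\mathbf e_l$, so that $\mathcal M(\mathbf a[\mathbf F]^\top)=\mathbf F\mathbf a$. The target is $\mathbf Z_0=\mathbf x[\mathbf H]^\top$, and the programs are
$$\min_{\mathbf Z}\ \|\mathbf Z\|_1\quad\text{s.t.}\quad\|\mathbf y-\mathcal M(\mathbf Z)\|_2\le\eta,\tag{P.1}$$
$$\min_{\mathbf Z}\ \|\mathbf Z\|_{2,1}+\lambda^{-1}\|\mathbf Z\|_*\quad\text{s.t.}\quad\|\mathbf y-\mathcal M(\mathbf Z)\|_2\le\eta.\tag{P.2}$$
We fix any $\lambda\ge1$; the experiments in [4] use $\lambda=10$. Throughout, $\mathcal R$ is either objective and $\hat{\mathbf Z}$ is any minimizer.

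The programs depend on the basis. Consider the two quantities
$$\|\mathbf F\|_\bullet=N^{-1/2}\|\mathbf F\|_F,\qquad\|\mathbf F\|_\circ=N^{-1/2}\|\boldsymbol\Pi\mathbf F\|_F.$$
A basis is *standard* if it is orthonormal for $\|\cdot\|_\bullet$. Its frequency responses, divided by $\sqrt N$, then form a matrix $\mathbf P$ with orthonormal columns and the same range as the Vandermonde matrix of the eigenvalues. When $\mathbf P$ consists of the left singular vectors, our programs are Problems (P.7) and (P.6) of [4], up to a rescaling of the data.

A basis is *deflated* if it is orthonormal for $\|\cdot\|_\circ$. One obtains it by deleting the Perron row of the Vandermonde matrix before orthonormalizing. When $\|\cdot\|_\circ$ is a norm on $\mathcal F$, both kinds of basis satisfy
$$\|\mathbf F\|_\circ\le\|[\mathbf F]\|_2\le\kappa\|\mathbf F\|_\circ,\tag{1}$$
where $\kappa$ denotes the best constant. A deflated basis has $\kappa=1$.

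On rank-one matrices, $\mathcal R(\mathbf a\mathbf g^\top)=n(\mathbf a)\|\mathbf g\|_{\mathcal R}$. For (P.1), both factors are $l_1$ norms. For (P.2), $n(\mathbf a)=\|\mathbf a\|_1+\lambda^{-1}\|\mathbf a\|_2$ and $\|\mathbf g\|_{\mathcal R}=\|\mathbf g\|_2$. In both cases
$$\|\mathbf a\|_1\le n(\mathbf a)=n(|\mathbf a|)\le2\|\mathbf a\|_1,\qquad\|\mathbf g\|_2\le\|\mathbf g\|_{\mathcal R}\le\sqrt L\|\mathbf g\|_2.\tag{2}$$

## III. Main Results

### A. Preliminary Definitions

*Assumption 1:* $\mathcal G$ is an Erdős–Rényi graph $G(N,p)$, and $d=Np$ satisfies
$$\Lambda\le d\le N/2,\qquad\Lambda=(L\ell)^C.$$
If $\mathbf S$ is $\mathbf A$ or $\mathbf L^{sym}$, then $L$ may grow with $N$ and $C$ is a sufficiently large absolute constant. If $\mathbf S=\mathbf L$, then $L$ is fixed and $C$ is sufficiently large in terms of $L$.

*Assumption 2:* The input has a fixed support of size $S$ and fixed magnitudes. Its signs are independent, uniform and independent of the graph.

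*Definition 1:* Lifting *fails at* $\mathbf x$ if the following hold for every standard basis and both objectives.

- **(F1)** If $\eta=0$ and $[\mathbf H]$ is a standard Gaussian vector, then with probability at least $1/2$ the matrix $\mathbf Z_0$ is not a minimizer.
- **(F2)** There are nonzero filters with $\|\mathbf H\|_\circ\le\|\mathbf H\|_\bullet/(16\sqrt L)$. For each of them, and every $\eta$ and $\mathbf w$, we have $\mathcal R(\hat{\mathbf Z}-\mathbf Z_0)\ge\frac12\mathcal R(\mathbf Z_0)$.

*Definition 2:* The space $\mathcal F$ is *$(\Lambda_0,\mu)$-incoherent* if $\|\cdot\|_\circ$ is a norm on it and, for all $\mathbf F,\mathbf G\in\mathcal F$ and $i\ne j$,
$$\|\boldsymbol\Pi\mathbf F\|\le\Lambda_0\|\mathbf F\|_\circ,\qquad\|\boldsymbol\Pi\mathbf F\mathbf e_i\|_2\ge\Lambda_0^{-1}\|\mathbf F\|_\circ,\qquad|(\boldsymbol\Pi\mathbf F\mathbf G)_{ij}|\le\mu\|\mathbf F\|_\circ\|\mathbf G\|_\circ.$$

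### B. Theorems and Corollaries

**Theorem 1:** Let Assumption 1 hold, and put $S_*=N\min\{1,N/d^{L-1}\}$. W.h.p. the graph is connected, both kinds of basis exist, and the following statements hold.

(a) Let $\mathbf x$ satisfy Assumption 2. If $d^{L-2}\le N/\Lambda$ and $S\le S_*/\Lambda$, then for every standard basis, every $\mathbf H$ and every $\mathbf w$,
$$\|\hat{\mathbf Z}-\mathbf Z_0\|_F\le\Lambda\sqrt{SN/S_*}\;\eta.$$

(b) Lifting fails at every $\mathbf x\neq\mathbf0$ that satisfies $|\sum_ix_i|\le\|\mathbf x\|_1/(4L)$ and at least one of
$$d^{L-2}\ge\Lambda N,\qquad\|\mathbf x\|_1^2\ge\Lambda S_*\|\mathbf x\|_2^2.$$

(c) Let $\mathbf x$ satisfy Assumption 2. If $S\le N/\Lambda$, then for every deflated basis, every $\mathbf H$ and every $\mathbf w$,
$$\|\hat{\mathbf Z}-\mathbf Z_0\|_F\le\Lambda\sqrt S\,\eta.$$

Errors are measured in the coordinates of the basis in use. For $\eta=0$, parts (a) and (c) give $\mathbf x$ and any nonzero $\mathbf H$ exactly, up to scale.

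**Corollary 1:** Fix $L\ge2$, $\zeta>0$ and $\alpha\in(0,1)$ with $1/\alpha\notin\mathbb N$. Let $d=N^\alpha$, so that w.h.p. the diameter of $G(N,d/N)$ is $D=\lceil1/\alpha\rceil$. Let $\mathbf x$ satisfy Assumption 2 with unit magnitudes. For all three shifts and every standard basis, the following hold w.h.p.

1. If $L-1<D$ and $S\le N^{1-\zeta}$, noiseless recovery is exact for every filter.
2. If $L-1=D$, the same is true when $S\le N^{2-\alpha D-\zeta}$, whereas lifting fails at $\mathbf x$ when $S\ge N^{2-\alpha D+\zeta}$.
3. If $L-1>D$, lifting fails at $\mathbf e_i-\mathbf e_j$ for all $i\ne j$.

*Remark 1:* The guarantees in [3], [4] require $\rho_{\mathbf U}(S)\rho_{\mathbf P}(L)<1$, where $\rho_{\mathbf U}(S)\ge S$ and $\rho_{\mathbf P}(L)$ is the largest squared row norm of $\mathbf P$. The Perron row gives $\rho_{\mathbf P}(L)\ge1/(1+N\delta_{L-1}^2)$. By Lemma 4 below, these guarantees stop at $S\le1+\Lambda N/d^{L-1}$, even in their own model. When $d^{L-1}\le N$, part (a) reaches $S=N/\Lambda$. It also replaces the noise factor of order $\sqrt{N\ell}$ in [4] by $\Lambda\sqrt S$.

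*Remark 2:* Part (a) cannot hold for all $S$-sparse inputs once $S$ exceeds the minimum degree. For $\mathbf S=\mathbf A$, the matrices $(\mathbf A\mathbf e_i)[\mathbf I]^\top$ and $\mathbf e_i[\mathbf A]^\top$ give the same output. Their objective values are at least the degree of $i$ and $O(\sqrt{Ld})$, respectively.

Theorem 1 rests on two results about a fixed graph.

**Theorem 2:** Let $\mathbf x\ne\mathbf0$ satisfy $|\langle\mathbf v,\mathbf x\rangle|\le\langle\mathbf v,|\mathbf x|\rangle/(2L)$, and define
$$\epsilon_1=\chi\gamma(1+\ell)\sqrt N\,\delta_{L-2},\qquad\epsilon_2=N\delta_{L-1}\frac{\|\mathbf x\|_2}{\|\mathbf x\|_1}.$$
If $\min\{\epsilon_1,\epsilon_2\}\le1/(32L^{3/2})$, then lifting fails at $\mathbf x$.

**Corollary 2:** Let $\mathbf S=\mathbf L$ be the Laplacian of any connected graph, with at least $L$ distinct eigenvalues. If $L\ge2+\frac12\sqrt\gamma\ln(64\gamma N^3)$, then lifting fails at every nonzero input with zero sum.

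**Theorem 3:** There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be $(\Lambda_0,\mu)$-incoherent, with $\Lambda_0\ge L\ell$. Let the support of $\mathbf x$ be a uniformly random $S$-set. Given the support and the magnitudes, let the signs be independent and uniform. Then, with probability $1-O(1/N)$,
$$\|\hat{\mathbf Z}-\mathbf Z_0\|_F\le\Lambda_0^{C_0}\kappa\sqrt S\,\eta$$
for every $\mathbf H$, every $\mathbf w$, and every standard or deflated basis such that
$$\kappa\Lambda_0^{C_0}\big(\mu+\sqrt{S/N}\big)\le1.\tag{3}$$

### C. Main Ingredients

*1) Concentration:* We use the Chernoff and Hoeffding inequalities, which also hold for sampling without replacement [13], and three further results. Below, $C_1$ is an absolute constant.

*Proposition 1 (Vu [14]):* Let $\sigma^2=Np(1-p)\ge C_1\ell^4$. W.h.p. the adjacency matrix of $G(N,p)$ satisfies $\|\mathbf A-\mathbb E\mathbf A\|\le2\sigma+C_1\sqrt\sigma\,\ell$.

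*Proposition 2 (Talagrand; see [15, Cor. 4.10]):* Let $\mathbf b$ have independent entries, each confined to an interval of length $1/\sigma$. If $\phi$ is convex and 1-Lipschitz, and $m$ is a median of $\phi(\mathbf b)$, then $\mathbb P(|\phi(\mathbf b)-m|\ge t)\le4e^{-\sigma^2t^2/4}$.

*Proposition 3 ([6], [16]):* Let $\mathbf X\in\mathbb R^{N\times N}$ be symmetric with zero diagonal, and let $\Omega$ be a uniformly random $S$-set. With probability $1-O(N^{-3})$,
$$\|\mathbf X_{\Omega\Omega}\|\le C_1\Big(\ell\max_{i,j}|X_{ij}|+\sqrt{S\ell/N}\,\|\mathbf X\|\Big).$$
This is [16, Thm. 3.1] applied to $(\mathbf I+\mathbf X/(2\|\mathbf X\|))^{1/2}$, whose columns are unit vectors.

*2) Chebyshev polynomials:* Define $U_{-1}=0$, $U_0=1$ and $U_{k+1}(t)=tU_k(t)-U_{k-1}(t)$. These polynomials are monic, their zeros lie symmetrically in $[-2,2]$, and
$$U_aU_b=\sum_{j=0}^{\min\{a,b\}}U_{a+b-2j}.\tag{4}$$
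The generating function $\sum_kU_k(t)z^k=(1-tz+z^2)^{-1}$ and the resolvent identity give, for square matrices,
$$U_k(\mathbf X)-U_k(\mathbf Y)=\sum_{s=0}^{k-1}U_{k-1-s}(\mathbf X)(\mathbf X-\mathbf Y)U_s(\mathbf Y).\tag{5}$$

## IV. Proof of the Main Results

### A. Technical Lemmas

Assumption 1 is in force in this subsection. We write $a\lesssim b$ for $a\le(L\ell)^{C'}b$, and $\tilde O(b)$ for a quantity of norm $\lesssim b$. The exponent $C'$ is absolute, except that it may depend on $L$ when $\mathbf S=\mathbf L$. It never depends on $C$. Since $C$ is chosen last, terms $\tilde O(d^{-1/2})$ are negligible against quantities $\gtrsim1$.

Put $\sigma=\sqrt{d(1-p)}$, $\theta_0=d/\sigma$, $\mathbf u=\mathbf 1/\sqrt N$, $\boldsymbol\Pi_0=\mathbf I-\mathbf u\mathbf u^\top$ and $\mathbf W=(\mathbf A-\mathbb E\mathbf A)/\sigma$. The off-diagonal entries of $\mathbf W$ are centered, have variance $1/N$, and lie in an interval of length $1/\sigma$. Moreover,
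$$\mathbf A/\sigma=\mathbf W+\theta_0\mathbf u\mathbf u^\top-(p/\sigma)\mathbf I.\tag{6}$$
Define
$$(\mathbf M,r)=\begin{cases}(\mathbf W,\ 2+L^{-2})&\text{if }\mathbf S\in\{\mathbf A,\mathbf L^{sym}\},\\ (\mathbf W-\operatorname{diag}(\mathbf W\mathbf 1),\ \ell)&\text{if }\mathbf S=\mathbf L.\end{cases}$$

For $k\le2L$ we have $\max_{|t|\le r}|U_k(t)|=U_k(r)\lesssim1$. Indeed, in the first case $r=2\cosh s$ with $s\le1/L$, and $U_k(r)\le(k+1)e^{ks}$. In the second case $U_k(r)\le\ell^{2L}$. By (5), symmetric matrices of norm at most $r$ therefore satisfy
$$\|U_k(\mathbf X)\|\lesssim1,\qquad\|U_k(\mathbf X)-U_k(\mathbf Y)\|\lesssim\|\mathbf X-\mathbf Y\|\qquad(k\le2L).\tag{7}$$

**Lemma 1:** W.h.p. the graph is connected, $\chi=1+\tilde O(d^{-1/2})$ and $\|\mathbf M\|\le r-1/\sigma$. Moreover, there is a matrix $\mathbf T=\theta\mathbf I-c\mathbf K$, with $c>0$ and $|\theta-\theta_0|\le3$, such that $\mathbf B=\boldsymbol\Pi\mathbf T\boldsymbol\Pi$ satisfies
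$$\mathbf B=\boldsymbol\Pi_0\mathbf M\boldsymbol\Pi_0+\tilde O(d^{-1/2}),\qquad\|\mathbf B\|\le r.$$

*Proof:* Since $d\ge2\ell$, the graph is connected w.h.p. By Chernoff's inequality all degrees are $d+O(\sqrt{d\ell})$. By Proposition 1, $\|\mathbf W\|\le2+O(\ell d^{-1/4})$. These two facts give the bound on $\|\mathbf M\|$.

If $\mathbf S=\mathbf L$, take $\mathbf T=\theta_0\mathbf I-\mathbf L/\sigma=\mathbf M+\theta_0\mathbf u\mathbf u^\top$. Then $\mathbf v=\mathbf u$ and $\mathbf M\mathbf u=\mathbf0$, so $\mathbf B=\mathbf M=\boldsymbol\Pi_0\mathbf M\boldsymbol\Pi_0$.

If $\mathbf S=\mathbf L^{sym}$, take $\mathbf T=\theta_0(\mathbf I-\mathbf L^{sym})=\mathbf J(\mathbf A/\sigma)\mathbf J$, where $\mathbf J=(\mathbf D/d)^{-1/2}=\mathbf I+\tilde O(d^{-1/2})$. Here $\mathbf v$ is proportional to $\mathbf D^{1/2}\mathbf 1$, which gives the bound on $\chi$.

If $\mathbf S=\mathbf A$, take $\mathbf T=(\mathbf A+p\mathbf I)/\sigma$ and $\mathbf J=\mathbf I$. By (6) and Weyl's inequality, the top eigenvalue $\theta$ of $\mathbf T$ is within 3 of $\theta_0$, and the other eigenvalues lie in $[-3,3]$. For $k=\lceil\ell\rceil$, the vector $(\mathbf A/\lambda_{\max})^k\mathbf u$ is therefore within $N^{-2}$ of $\langle\mathbf v,\mathbf u\rangle\mathbf v$. Since $d_{\min}\le\lambda_{\max}\le d_{\max}$, its entries lie between $(d_{\min}/d_{\max})^k/\sqrt N$ and $(d_{\max}/d_{\min})^k/\sqrt N$. This gives the bound on $\chi$.

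In the last two cases, the bound on $\chi$ yields $\mathbf v=\mathbf u+\tilde O(d^{-1/2})$, and (6) yields
$$\mathbf T=\mathbf W+\theta_0(\mathbf J\mathbf u)(\mathbf J\mathbf u)^\top+\tilde O(d^{-1/2}).$$
Both $\theta_0\|\boldsymbol\Pi\mathbf J\mathbf u\|_2^2$ and $\boldsymbol\Pi-\boldsymbol\Pi_0$ are $\tilde O(d^{-1/2})$. This proves the formula for $\mathbf B$, and hence $\|\mathbf B\|\le\|\mathbf W\|+\tilde O(d^{-1/2})\le r$. ■

A superscript $(i)$ denotes deletion of the index $i$. Let $\mathbf b_i=(\mathbf W\mathbf e_i)^{(i)}$ and $\tau_k=N^{-1}\operatorname{tr}U_k(\mathbf M)$.

**Lemma 2:** W.h.p., for all $i$, all $k\le2L$ and all $\mathbf z\in\{\mathbf e_1,\dots,\mathbf e_N,\mathbf u\}$,
$$\mathbf b_i^\top U_k(\mathbf M^{(i)})\mathbf z^{(i)}=\tilde O(d^{-1/2}),\qquad\mathbf b_i^\top U_k(\mathbf M^{(i)})\mathbf b_i=\tau_k+\tilde O(d^{-1/2}).$$

*Proof:* Let $\mathbf M_i=\mathbf M^{(i)}+\operatorname{diag}(\mathbf b_i)$ if $\mathbf S=\mathbf L$, and $\mathbf M_i=\mathbf M^{(i)}$ otherwise. This matrix is independent of $\mathbf b_i$. On the event of Lemma 1, $\|\mathbf M_i\|\le r$ and $\|\mathbf b_i\|_2\le r$. By (7), replacing $\mathbf M^{(i)}$ by $\mathbf M_i$ changes both forms, and the normalized trace, by $\tilde O(d^{-1/2})$.

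Condition on $\mathbf M_i$, with $\|\mathbf M_i\|\le r$. Hoeffding's inequality gives the first estimate with failure probability at most $N^{-10}$.

For the second, let $\mathbf X$ be the positive or negative part of $U_k(\mathbf M_i)$, and put $\phi=\|\mathbf X^{1/2}\mathbf b_i\|_2$. This is a convex function of $\mathbf b_i$ with Lipschitz constant $\lesssim1$, and $\mathbb E\phi^2=N^{-1}\operatorname{tr}\mathbf X\lesssim1$. Integrating the tail in Proposition 2 shows that $(\mathbb E\phi^2)^{1/2}$ is within $\tilde O(d^{-1/2})$ of the median of $\phi$. So is $\phi$, except with probability $N^{-10}$. Squaring and subtracting the two parts, we obtain
$$\mathbf b_i^\top U_k(\mathbf M_i)\mathbf b_i=N^{-1}\operatorname{tr}U_k(\mathbf M_i)+\tilde O(d^{-1/2}).$$

Finally, $\mathbf M$ differs from $\mathbf M^{(i)}$ padded with zeros by a matrix of rank at most two and norm at most $2r$. By (5), $\operatorname{tr}U_k(\mathbf M)-\operatorname{tr}U_k(\mathbf M^{(i)})=\tilde O(1)$. A union bound over at most $N^4$ events completes the proof. ■

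**Lemma 3:** On the events of Lemmas 1 and 2, for $i\ne j$ and $k\le2L$,
$$U_k(\mathbf M)_{ij}=\tilde O(d^{-1/2}),\qquad(U_k(\mathbf M)\mathbf u)_i=\tilde O(d^{-1/2}).\tag{8}$$
Moreover, every polynomial $f=\sum_{k<L}c_kU_k$ satisfies
$$\|f(\mathbf M)\mathbf e_i\|_2\gtrsim\|\mathbf c\|_2\quad\text{for all }i.\tag{9}$$

*Proof:* Fix $i$. Let $a_k=U_k(\mathbf M)_{ii}$ and $\mathbf t_k=(U_k(\mathbf M)\mathbf e_i)^{(i)}$. The three-term recurrence reads
$$a_{k+1}=M_{ii}a_k+\mathbf b_i^\top\mathbf t_k-a_{k-1},\qquad\mathbf t_{k+1}=\mathbf M^{(i)}\mathbf t_k+a_k\mathbf b_i-\mathbf t_{k-1}.$$
Solving the second equation gives
$$\mathbf t_k=\sum_{s=0}^{k-1}a_{k-1-s}\,U_s(\mathbf M^{(i)})\mathbf b_i.\tag{10}$$
Since $|a_k|\lesssim1$ and $N^{-1/2}\le d^{-1/2}$, Lemma 2 gives (8).

We prove (9) first when $\mathbf M=\mathbf W$. Then $M_{ii}=0$ and $a_0=\tau_0=1$. By (10) and Lemma 2, there is a number $\varepsilon\lesssim d^{-1/2}$ such that
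$$\Big|a_{k+1}-\sum_{s=1}^{k-1}a_{k-1-s}\tau_s\Big|\le\varepsilon\qquad(1\le k<2L).$$
Let $\alpha_k=\max_i|U_k(\mathbf M)_{ii}|$, so that $|\tau_k|\le\alpha_k$. Then $\alpha_1=0$, $\alpha_2\le\varepsilon$, and for $k\ge2$,
$$\alpha_{k+1}\le\alpha_{k-1}+\sum_{s=1}^{k-2}\alpha_s\alpha_{k-1-s}+\varepsilon.$$
As $(2L)^3\varepsilon\le1$, induction gives $\alpha_k\le k\varepsilon$ for $1\le k\le2L$. By (4), the Gram matrix of the vectors $U_k(\mathbf M)\mathbf e_i$, $k<L$, is $\mathbf I+\tilde O(d^{-1/2})$. This proves (9).

Now let $\mathbf S=\mathbf L$, so that $L$ is fixed. We use induction on $m=\deg f$, the case $m=0$ being trivial. Put $z_j=\sum_{k=j}^ma_{k-j}c_k$ for $0\le j\le m$. The map $\mathbf c\mapsto\mathbf z$ is triangular, with unit diagonal and entries $\tilde O(1)$. Hence $\|\mathbf z\|_2\gtrsim\|\mathbf c\|_2$.

The $i$-th entry of $f(\mathbf M)\mathbf e_i$ is $z_0$. By (10), its other entries form the vector $g(\mathbf M^{(i)})\mathbf b_i$, where $g=\sum_{s<m}z_{s+1}U_s$. By (4) and Lemma 2,
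$$\|f(\mathbf M)\mathbf e_i\|_2^2=z_0^2+\frac1N\sum_j\|g(\mathbf M)\mathbf e_j\|_2^2+\tilde O(d^{-1/2})\|\mathbf z\|_2^2.$$
The induction hypothesis applies to $g$, so the right side is $\gtrsim\|\mathbf z\|_2^2$. ■

**Lemma 4:** W.h.p. $\dim\mathcal F=L$, and $\mathcal F$ is $(\Lambda_0,\mu)$-incoherent with $L\ell\le\Lambda_0\lesssim1$ and $\mu\lesssim d^{-1/2}$. Moreover, $\gamma\le2$ and $\delta_k\lesssim d^{-k/2}$ for $k<L$. Every standard basis satisfies
$$\kappa^2\lesssim1+(1-p)^{-L}d^{L-1}/N.\tag{11}$$

*Proof:* We first show that for all $i,j$ and $k\le2L$,
$$(\boldsymbol\Pi U_k(\mathbf T))_{ij}=U_k(\mathbf M)_{ij}+\tilde O(d^{-1/2}).\tag{12}$$
We have $\boldsymbol\Pi U_k(\mathbf T)=U_k(\mathbf B)-U_k(0)\mathbf v\mathbf v^\top$, and the last term has entries $O(1/N)$. By Lemma 1 and (7), we may replace $\mathbf B$ by $\mathbf Y=\boldsymbol\Pi_0\mathbf M\boldsymbol\Pi_0$. Now use (5) with
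$$\mathbf M-\mathbf Y=\mathbf u\mathbf u^\top\mathbf M+\boldsymbol\Pi_0\mathbf M\mathbf u\mathbf u^\top.$$
The first summand contributes entries $\tilde O(d^{-1/2})$, by the second estimate in (8). The second contributes entries $\tilde O(N^{-1/2})$, because $\mathbf u^\top U_s(\mathbf Y)=U_s(0)\mathbf u^\top$. This proves (12).

Write $\mathbf F=f(\mathbf T)=\sum_{k<L}c_kU_k(\mathbf T)$, and let $\mathbf G$ have coefficient vector $\mathbf c'$. By (7), $\|\boldsymbol\Pi\mathbf F\|\lesssim\|\mathbf c\|_2$. Expanding products by (4) and using (8), (9) and (12), we get
$$\|\boldsymbol\Pi\mathbf F\mathbf e_i\|_2^2=(\boldsymbol\Pi\mathbf F^2)_{ii}\gtrsim\|\mathbf c\|_2^2,\qquad|(\boldsymbol\Pi\mathbf F\mathbf G)_{ij}|\lesssim d^{-1/2}\|\mathbf c\|_2\|\mathbf c'\|_2\quad(i\ne j).$$
Averaging over $i$ gives $\|\mathbf c\|_2\lesssim\|\mathbf F\|_\circ\lesssim\|\mathbf c\|_2$. This proves the claims on dimension and incoherence.

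The eigenvalues of $\mathbf T$ other than $\theta$ lie in $[-r,r]$, so $\gamma\le(\theta+r)/(\theta-r)\le2$. The location of the zeros of $U_k$ gives $(\theta-2)^k\le U_k(\theta)\le\theta^k$. Since $|\theta-\theta_0|\le3$ and $\theta_0\ge\sqrt d\ge10L$,
$$\tfrac12d^{k/2}\le U_k(\theta)\le2\theta_0^k\qquad(k<L).$$
The filter $U_k(\mathbf T)/U_k(\theta)$ now shows that $\delta_k\lesssim d^{-k/2}$.

Finally, $\|\mathbf F\|_\bullet^2=\|\mathbf F\|_\circ^2+f(\theta)^2/N$ and $|f(\theta)|\lesssim\theta_0^{L-1}\|\mathbf F\|_\circ$. As $\theta_0^2=d/(1-p)$, this gives (11). ■

### B. Proof of Theorem 2 and Corollary 2

*Proof of Theorem 2:* Fix a standard basis, and put
$$\epsilon=\min\{\epsilon_1,\epsilon_2\},\qquad\beta=\frac{\langle\mathbf v,\mathbf x\rangle}{\langle\mathbf v,|\mathbf x|\rangle},\qquad\mathbf a=\mathbf x-\beta|\mathbf x|.$$
Then $\mathbf a\perp\mathbf v$ and $|a_i|\le2|x_i|$. Let $k=L-2$ if $\epsilon=\epsilon_1$, and $k=L-1$ otherwise. Let $q$ attain $\delta=\delta_k$, and put $\mathbf Q=q(\mathbf K)$. In both cases $\sqrt N\delta\le\epsilon$. Also $\|\mathbf Q\|_\bullet\ge N^{-1/2}$ and $\|\mathbf Q\|_\circ\le\delta$.

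*Step 1: a cheap way to produce $\mathbf Q\mathbf a$.* We construct $\mathbf E$ with
$$\mathcal M(\mathbf E)=\mathbf Q\mathbf a,\qquad\mathcal R(\mathbf E)\le4\sqrt L\,\epsilon\,\|\mathbf x\|_1/\sqrt N.\tag{13}$$

If $k=L-1$, take $\mathbf E=(\mathbf Q\mathbf a)[\mathbf I]^\top$. We have $\|\mathbf I\|_\bullet=1$ and $\|\mathbf Q\mathbf a\|_1\le2\sqrt N\delta\|\mathbf x\|_2$, so (2) gives (13).

If $k=L-2$, then $\mathbf K\mathbf Q\in\mathcal F$, and we take
$$\mathbf E=(\mathbf K^+\mathbf a)[\mathbf K\mathbf Q]^\top.$$
Then $\mathcal M(\mathbf E)=\mathbf Q\mathbf a$, because $\mathbf a\perp\mathbf v$. The filter $\mathbf K\mathbf Q$ annihilates $\mathbf v$, so $\|\mathbf K\mathbf Q\|_\bullet\le\nu_N\delta$.

To bound the other factor, write $\mathbf K^+\mathbf a=\int_0^\infty e^{-s\mathbf K}\mathbf a\,ds$. The symmetric matrix $e^{-s\mathbf K}$ has nonnegative entries and fixes $\mathbf v$. It therefore does not increase the norm $\sum_iv_i|a_i|$. Together with the spectral gap, this gives
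$$\|e^{-s\mathbf K}\mathbf a\|_1\le\min\{\chi,\sqrt Ne^{-s\nu_2}\}\|\mathbf a\|_1.$$
Splitting the integral at $s=\ell/(2\nu_2)$ yields $\|\mathbf K^+\mathbf a\|_1\le2\chi(1+\ell)\|\mathbf x\|_1/\nu_2$. Again (2) gives (13).

*Step 2: a line of feasible matrices.* By (13), for every real $t$ the matrix
$$\mathbf Z_t=\mathbf Z_0+t(\mathbf E-\mathbf a[\mathbf Q]^\top)=\mathbf x[\mathbf H-t\mathbf Q]^\top+t\beta|\mathbf x|[\mathbf Q]^\top+t\mathbf E$$
has the same output as $\mathbf Z_0$, so it is feasible. With $\mathbf h=[\mathbf H]$ and $\mathbf q=[\mathbf Q]$,
$$\frac{\mathcal R(\mathbf Z_t)}{n(\mathbf x)}\le\|\mathbf h-t\mathbf q\|_{\mathcal R}+|t\beta|\,\|\mathbf q\|_{\mathcal R}+\frac{4\sqrt L\,\epsilon|t|}{\sqrt N}.\tag{14}$$

*Step 3: proof of (F1).* Since $\|\mathbf q\|_{\mathcal R}\ge N^{-1/2}$, the last two terms of (14) sum to at most $\frac5{8L}|t|\|\mathbf q\|_{\mathcal R}$. Suppose that the derivative of the first term at $t=0$ has modulus at least $\|\mathbf q\|_{\mathcal R}/L$. Then a small $t$ of the right sign gives $\mathcal R(\mathbf Z_t)<\mathcal R(\mathbf Z_0)$. It remains to show that this happens with probability at least $1/2$.

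A sum $\sum_l\pm c_l$ with independent uniform signs has modulus at least $\max_l|c_l|$ with probability at least $1/2$, as one sees by flipping the largest term. For (P.1), the derivative is $-\langle\operatorname{sign}(\mathbf h),\mathbf q\rangle$, and $\max_l|q_l|\ge\|\mathbf q\|_1/L$. For (P.2), it is $-\langle\mathbf h,\mathbf q\rangle/\|\mathbf h\|_2$. By rotation invariance we may assume that all entries of $\mathbf q$ equal $\|\mathbf q\|_2/\sqrt L$. We then condition on $|\mathbf h|$ and use $\max_l|h_l|\ge\|\mathbf h\|_2/\sqrt L$.

*Step 4: proof of (F2).* The filter $\mathbf Q$ satisfies the hypothesis of (F2), since $\|\mathbf Q\|_\circ/\|\mathbf Q\|_\bullet\le\epsilon$.

Let $\mathbf H$ be any such filter, put $\omega=\|\mathbf H\|_\circ/\|\mathbf H\|_\bullet$, and choose $t=\mathbf v^\top\mathbf H\mathbf v$. Then $|t|\le\sqrt N\|\mathbf h\|_2$ and $(\mathbf H-t\mathbf Q)\mathbf v=\mathbf0$. Hence
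$$\|\mathbf h-t\mathbf q\|_{\mathcal R}\le\sqrt L\,\|\mathbf H-t\mathbf Q\|_\circ\le\sqrt L(\omega+\epsilon)\|\mathbf h\|_{\mathcal R}.$$
Insert this and $|t|\|\mathbf q\|_{\mathcal R}\le\|\mathbf h\|_{\mathcal R}+\|\mathbf h-t\mathbf q\|_{\mathcal R}$ into (14):
$$\frac{\mathcal R(\hat{\mathbf Z})}{\mathcal R(\mathbf Z_0)}\le|\beta|+2\sqrt L\,\omega+6\sqrt L\,\epsilon\le\frac14+\frac18+\frac3{32}<\frac12.$$
The triangle inequality gives (F2). ■

*Proof of Corollary 2:* Here $\chi=1$ and $\mathbf x\perp\mathbf v$. The Chebyshev polynomial of the first kind for $[\nu_2,\nu_N]$ gives the classical bound
$$\delta_k\le2\Big(\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\Big)^k\le2e^{-2k/\sqrt\gamma}.$$
Since $L\le N$ and $1+\ell\le N$, we get $32L^{3/2}\epsilon_1\le64\gamma N^3e^{-2(L-2)/\sqrt\gamma}\le1$. ■

### C. Proof of Theorem 3

*Proof:* In this proof $a\lesssim b$ means $a\le\Lambda_0^{C'}b$, with an absolute $C'$ that does not depend on $C_0$. Put $\varepsilon=\mu+\sqrt{S/N}$, and let $\Omega$ be the support of $\mathbf x$. Since $\kappa\ge1$, we may assume $\Lambda_0^{C_0}\varepsilon\le1$.

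*Step 1: the random support.* Fix one deflated basis $\mathbf G_1,\dots,\mathbf G_L$, and define the $N\times L$ matrices
$$\boldsymbol\Phi_j=\boldsymbol\Pi\,(\mathbf G_1\mathbf e_j\ \cdots\ \mathbf G_L\mathbf e_j).$$
Incoherence gives $\boldsymbol\Phi_j^\top\boldsymbol\Phi_j\succeq\Lambda_0^{-2}\mathbf I$. For $i\ne j$, the $(a,b)$ entry of $\boldsymbol\Phi_i^\top\boldsymbol\Phi_j$ is $X^{ab}_{ij}$, where $\mathbf X^{ab}$ is the symmetric matrix $\boldsymbol\Pi\mathbf G_a\mathbf G_b$ with its diagonal set to zero. This matrix has norm at most $2\Lambda_0^2$ and entries of modulus at most $\mu$.

Proposition 3 gives $\|\mathbf X^{ab}_{\Omega\Omega}\|\lesssim\varepsilon$. The sum $\sum_{j\in\Omega}(X^{ab}_{ij})^2$ has mean at most $4\Lambda_0^4S/N$ and terms at most $\mu^2$. By Chernoff's inequality it is $\lesssim\varepsilon^2$, except with probability $N^{-4}$. With probability $1-O(1/N)$, these bounds hold for all $a,b,i$.

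Let $\boldsymbol\Phi_\Omega$ be the concatenation of the $\boldsymbol\Phi_j$ with $j\in\Omega$. The off-diagonal blocks of its Gram matrix form a matrix of norm $\lesssim\varepsilon$. Thus $\boldsymbol\Phi_\Omega^\top\boldsymbol\Phi_\Omega\succeq\frac12\Lambda_0^{-2}\mathbf I$. With $\mathbf Y_i=\boldsymbol\Phi_\Omega^+\boldsymbol\Phi_i$, it follows that
$$\|\boldsymbol\Phi_\Omega^+\|\lesssim1,\qquad\|\mathbf Y_i\|_F\lesssim\varepsilon\quad(i\notin\Omega).\tag{15}$$

*Step 2: the random signs.* Put $\boldsymbol\xi=\operatorname{sign}(\mathbf x)$ for (P.1), and $\boldsymbol\xi=\operatorname{sign}(\mathbf x)+\mathbf x/(\lambda\|\mathbf x\|_2)$ for (P.2). Given $|\mathbf x|$, the entries of $\boldsymbol\xi$ are independent, centered and bounded by 2. Split $\mathbf Y_i$ into $L\times L$ blocks $\mathbf Y_{ji}$, $j\in\Omega$. Hoeffding's inequality, applied entrywise, shows that with probability $1-O(1/N)$,
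$$\Big\|\sum_{j\in\Omega}\xi_j\mathbf Y_{ji}\Big\|\lesssim\varepsilon\quad\text{for all }i\notin\Omega.\tag{16}$$
Neither (15) nor (16) involves $\mathbf H$, $\mathbf w$ or the basis used in the program.

*Step 3: the error.* Let $\boldsymbol\Delta=\hat{\mathbf Z}-\mathbf Z_0$ have rows $\mathbf d_j^\top$. Let $\mathbf R$ convert coordinates in the basis $(\mathbf G_l)$ into coordinates in the basis $(\mathbf Q_l)$. By (1), $\|\mathbf R\|\le\kappa$ and $\|\mathbf R^{-1}\|\le1$. Put
$$\mathbf c_j=\mathbf R^{-1}\mathbf d_j,\qquad t=\sum_{i\notin\Omega}\|\mathbf d_i\|_2\ge\sum_{i\notin\Omega}\|\mathbf c_i\|_2.$$
The vector $\mathbf z=\boldsymbol\Pi\mathcal M(\boldsymbol\Delta)=\sum_j\boldsymbol\Phi_j\mathbf c_j$ has norm at most $2\eta$. Stacking the $\mathbf c_j$ with $j\in\Omega$, we obtain
$$\mathbf c_\Omega=\boldsymbol\Phi_\Omega^+\mathbf z-\sum_{i\notin\Omega}\mathbf Y_i\mathbf c_i.\tag{17}$$

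Let $\mathbf g=\operatorname{sign}([\mathbf H])$ for (P.1) and $\mathbf g=[\mathbf H]/\|[\mathbf H]\|_2$ for (P.2), with $\mathbf g=\mathbf0$ if $\mathbf H=\mathbf0$. The subgradient inequality gives
$$0\ge\mathcal R(\hat{\mathbf Z})-\mathcal R(\mathbf Z_0)\ge\langle\boldsymbol\xi\mathbf g^\top,\boldsymbol\Delta\rangle+t.$$
By (15)–(17),
$$t\le\Big|\mathbf g^\top\mathbf R\sum_{j\in\Omega}\xi_j\mathbf c_j\Big|\lesssim\kappa\sqrt S\,\eta+\kappa\varepsilon t.$$
For large $C_0$, condition (3) lets us absorb the last term, so $t\lesssim\kappa\sqrt S\eta$. Using (15) and (17) once more,
$$\|\boldsymbol\Delta\|_F\le t+\kappa\|\mathbf c_\Omega\|_2\lesssim t+\kappa\eta+\kappa\varepsilon t\lesssim\kappa\sqrt S\,\eta.\qquad\blacksquare$$

### D. Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1:* We return to the notation of Section IV-A and work on the events of Lemmas 1–4.

For (a) and (c), relabel the graph and the input by one independent uniform permutation. This does not affect recovery. The relabeled graph is again $G(N,p)$, and it is independent of the relabeled input, whose support is now uniform. Hence Theorem 3 applies conditionally on the graph, and it remains to check (3).

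In (c), $\kappa=1$ and $\mu+\sqrt{S/N}\lesssim\Lambda^{-1/2}$. So (3) holds for large $C$, and the error bound follows.

In (a), we have $(1-p)^{-L}=O(1)$. This is clear for $L\le3$. For $L\ge4$ the hypothesis gives $d^2\le N$, whence $pL\le pd\le1$. Thus (11) becomes $\kappa^2\lesssim N/S_*$, and
$$\kappa^2\mu^2\lesssim\max\Big\{\frac1d,\frac{d^{L-2}}N\Big\}\le\frac1\Lambda,\qquad\frac{\kappa^2S}N\lesssim\frac S{S_*}\le\frac1\Lambda.$$
Again (3) holds for large $C$, and Theorem 3 gives the stated bound.

For (b) we apply Theorem 2. Its first hypothesis holds because
$$\frac{|\langle\mathbf v,\mathbf x\rangle|}{\langle\mathbf v,|\mathbf x|\rangle}\le\frac{|\sum_ix_i|}{\|\mathbf x\|_1}+\chi-1\le\frac1{2L}.$$
Lemmas 1 and 4 give
$$\epsilon_1^2\lesssim\frac N{d^{L-2}},\qquad\epsilon_2^2\lesssim\frac{N^2}{d^{L-1}}\cdot\frac{\|\mathbf x\|_2^2}{\|\mathbf x\|_1^2}.$$
Under the first condition in (b), $\epsilon_1^2\lesssim1/\Lambda$. The second condition forces $S_*<N$, since $\|\mathbf x\|_1^2\le N\|\mathbf x\|_2^2$. In that case $S_*=N^2/d^{L-1}$ and $\epsilon_2^2\lesssim1/\Lambda$. For large $C$, either bound suffices. ■

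*Proof of Corollary 1:* The value of the diameter is classical [17]. Here $\Lambda=N^{o(1)}$ and $\alpha(D-1)<1<\alpha D$.

If $L-1\le D$, then $d^{L-2}\le N/\Lambda$ for large $N$. Moreover, $S_*=N$ when $L-1<D$, and $S_*=N^{2-\alpha D}$ when $L-1=D$. Theorem 1(a) gives both recovery statements.

An input with unit magnitudes has $\|\mathbf x\|_1^2/\|\mathbf x\|_2^2=S$. When $S\to\infty$, its sum is $o(S)$ w.h.p. So Theorem 1(b) gives the failure in item 2. If $L-1>D$, then $d^{L-2}\ge N^{\alpha D}\ge\Lambda N$, and Theorem 1(b) applies to $\mathbf e_i-\mathbf e_j$. ■

## V. Conclusions

Under Assumptions 1 and 2, we have located the boundary of lifted blind deconvolution on Erdős–Rényi graphs, up to powers of $L\ln N$. For fixed $L$, the boundary is the same for both programs and all three shifts, up to logarithmic factors. It ends abruptly at $d^{L-2}\approx N$. Beyond that point the data still determine the input and the filter, and a deflated basis recovers both. The failure comes from the weight that the standard basis gives to the Perron frequency.

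The failure theorem holds on every connected graph, but it concerns the matrix $\mathbf Z_0$ and inputs whose positive and negative parts nearly balance. We have not treated nonnegative inputs, the logarithmic window around the boundary, or recovery on graphs of bounded degree.

## References

[1] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Inf. Theory*, vol. 60, no. 3, pp. 1711–1732, 2014.

[2] S. Ling and T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, vol. 31, no. 11, p. 115002, 2015.

[3] S. Segarra, G. Mateos, A. G. Marques, and A. Ribeiro, "Blind identification of graph filters," *IEEE Trans. Signal Process.*, vol. 65, no. 5, pp. 1146–1159, 2017.

[4] J. Du, "Blind deconvolution on graphs with noisy observations," manuscript (advisor L. Yang), School of Mathematics, Sun Yat-Sen University.

[5] C. Ye and G. Mateos, "Blind deconvolution on graphs: Exact and stable recovery," arXiv:2409.12164, 2024.

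[6] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Math. Acad. Sci. Paris*, vol. 346, pp. 1271–1274, 2008.

[7] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, no. 5A, pp. 2145–2177, 2009.

[8] W. U. Bajwa, M. F. Duarte, and R. Calderbank, "Conditioning of random block subdictionaries with applications to block-sparse recovery and regression," *IEEE Trans. Inf. Theory*, vol. 61, no. 7, pp. 4060–4079, 2015.

[9] L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, "Spectral statistics of Erdős–Rényi graphs I: Local semicircle law," *Ann. Probab.*, vol. 41, no. 3B, pp. 2279–2375, 2013.

[10] S. Choudhary and U. Mitra, "Fundamental limits of blind deconvolution Part I: Ambiguity kernel," arXiv:1411.3810, 2014.

[11] F. R. K. Chung, "Diameters and eigenvalues," *J. Amer. Math. Soc.*, vol. 2, no. 2, pp. 187–196, 1989.

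[12] M. A. Fiol and E. Garriga, "From local adjacency polynomials to locally pseudo-distance-regular graphs," *J. Combin. Theory Ser. B*, vol. 71, no. 2, pp. 162–183, 1997.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[14] V. H. Vu, "Spectral norm of random matrices," *Combinatorica*, vol. 27, no. 6, pp. 721–736, 2007.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[16] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," *Statist. Probab. Lett.*, vol. 82, no. 7, 2012; arXiv:1103.3063.

[17] B. Bollobás, "The diameter of random graphs," *Trans. Amer. Math. Soc.*, vol. 267, no. 1, pp. 41–52, 1981.
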